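# Divergence of the Blind Sign-Regressor Multiuser Detector: A Sharp SNR Scale Under Random Spreading and Equal-Power Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yin, Krishnamurthy, and Ion proved that the averaged sign-regressor algorithm is asymptotically efficient under a Hurwitz condition, and applied it to blind multiuser detection without verifying that condition. This work determines how far the application is valid for synchronous DS/CDMA with binary signatures, equal-power interferers, white Gaussian noise, and no narrow-band interference. The algorithm always converges with two users, but can diverge almost surely with three. For random signatures of length $N$ and a limiting load in $(0,1)$, the probability of convergence tends to one if and only if the interferers' signal-to-noise ratio (SNR) is $o(N)$. When the SNR is proportional to $N$, the number of unstable modes converges in law to the number of zeros of an explicit Gaussian analytic function in a half-plane. At half load, with an SNR of larger order than $N$, the probability of convergence tends to zero. Finally, taking signs before enforcing the detector's constraint is shown to give convergence for all binary signatures and all powers on this channel.**

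***Index Terms*—Blind multiuser detection, Gaussian power series, iterate average, random spreading, sign-regressor algorithm, stability.**

## I. INTRODUCTION

Prompted by the iterate-averaging sign algorithms of Yin, Krishnamurthy, and Ion [17], this work studies the stability of their blind sign-regressor detector for direct-sequence code-division multiple-access (DS/CDMA) systems. We show that the detector can diverge, and we find the limiting probability of divergence in large, randomly spread systems with equal-power interferers.

Given regressors $\varphi_n\in\mathbb R^d$ and reference signals $y_n\in\mathbb R$, the algorithm is

$$
\theta_{n+1}=\theta_n+a_n\,\mathrm{Sgn}(\varphi_n)(y_n-\varphi_n'\theta_n),\qquad
\bar\theta_n=\frac1n\sum_{j=1}^n\theta_j. \tag{1}
$$

Here $a_n=n^{-\gamma}$ with $2/3<\gamma<1$, the initial value is nonrandom, and Sgn acts componentwise. Convergence and asymptotic normality are established in [17, Theorems 3.2 and 3.4], provided that $-D$ is Hurwitz, where

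$$
D=\mathbf E\,\mathrm{Sgn}(\varphi_1)\varphi_1'.
$$

Section IV-C of [17] concludes that the convergence and optimality results apply to the CDMA model. It checks the dependence conditions on the signals, but not the spectrum of $D$, and its performance analysis then treats the regressor as Gaussian.

For a nondegenerate Gaussian regressor, $D$ is a positive diagonal matrix times a covariance matrix, so stability is automatic [3], [9]. Other inputs can destabilize sign-regressor algorithms, as shown by Sethares *et al.* [13]; see also [2]. Recent averaging theory, such as [8], still assumes the Hurwitz condition. We know of no earlier work deciding whether it holds for the detector of [17].

One might expect it to hold in a large system, since any fixed number of components of the regressor is then nearly Gaussian. However, $D$ also depends on the *density at zero* of each component, which depends on whether that component contains an even or an odd number of interfering bits. Moreover, the detector eliminates one chip to enforce its constraint, so the noise of that chip enters every component. Together these effects add a large nonsymmetric rank-one term to $D$.

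We show that the resulting unstable eigenvalues are described by a power series with independent Gaussian coefficients. Such series are known to describe eigenvalues created by low-rank perturbations of other ensembles; see Tao [15] for matrices with independent entries and Forrester and Ipsen [4] for unitary matrices. Our resolvent calculations use the leave-one-out method of [14], which was applied to CDMA in [16]. In the present problem, both the perturbation and the row weights are functions of the signatures themselves.

The rest of the paper is organized as follows. Section II computes $D$, shows that an unstable eigenvalue forces divergence, and gives a three-user example. Section III treats random spreading. Section IV gives a stable modification, and Section V contains further remarks. Technical proofs are in the Appendix.

Throughout, a prime denotes transpose, $\mathbf 1$ is the all-ones vector, and $e_1$ is the first coordinate vector. The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. The letter $C$ denotes a generic positive constant, and $\Phi$ is the standard normal distribution function.

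## II. THE BLIND SIGN-REGRESSOR ALGORITHM

### A. Signal Model and Mean Matrix

There are $K$ users and $N=d+1$ chips, numbered $0,\dots,d$. We use the model of [17, Section IV] without narrow-band interference.

**(M)** The received vectors are

$$
r_n=\sum_{k=1}^K A_kb_k(n)s_k+\sigma\varpi_n,\qquad s_k\in\{\pm N^{-1/2}\}^N, \tag{2}
$$

where $A_k>0$ and $\sigma>0$. The $b_k(n)$ are equiprobable signs, the $\varpi_n$ are standard Gaussian vectors, and all of these are independent. The interferers have a common amplitude $A_2=\dots=A_K=A$.

The blind criterion of [6] minimizes $\mathbf E(c'r_n)^2$ subject to $c's_1=1$. Eliminating the weight of chip $0$, as in [17], leads to (1) with

$$
y_n=-r_{n,0}/s_{1,0},\qquad \varphi_{n,i}=r_{n,i}-r_{n,0}\,s_{1,i}/s_{1,0},\quad 1\le i\le d.
$$

The matrix $D$ is always computed for fixed signatures. Put

$$
\rho=\frac{A^2}{N\sigma^2},\qquad \tau^2=\frac1{4\rho}.
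$$

Thus $\rho$ is the interferers' SNR divided by $N$. Define a $d\times K$ matrix $X$, a $K$-vector $u$, and a matrix $B$ by

$$
X_{ik}=Ns_{k,i}s_{1,i},\qquad u_k=Ns_{k,0}s_{1,0},\qquad B=\tfrac12(X-\mathbf 1u').
$$

Then $Xe_1=\mathbf 1$, $u_1=1$, and $Be_1=0$. Row $i$ of $B$ has $m_i=(K-(Xu)_i)/2$ nonzero entries, each equal to $\pm1$.

Let $V_m$ be the sum of $m$ independent equiprobable signs and an independent $\mathcal N(0,2\tau^2)$ variable, and let $p_m$ be its density. Set

$$
\alpha_m=P(|V_{m-1}|<1),\qquad \eta_m=2\tau^2p_m(0),
$$

with $\alpha_0=1$.

*Lemma 2.1:* Under (M), $D$ is similar to $(2A/\sqrt N)D_0$, where

$$
D_0=\operatorname{diag}(\alpha_{m_i})BB'+\operatorname{diag}(\eta_{m_i})(I+\mathbf 1\mathbf 1'). \tag{3}
$$

*Proof:* Multiplying $\varphi_i$ by the sign $\sqrt Ns_{1,i}$ conjugates $D$ by a diagonal matrix. The new component is $2A/\sqrt N$ times

$$
v_i=(Bb)_i+\tau(\zeta_i-\zeta_0),
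$$

where the $\zeta_i$ are independent standard normal variables. Conditioning on everything except $b_k$ gives $\mathbf E\,b_k\operatorname{sgn}v_i=\alpha_{m_i}B_{ik}$. Gaussian integration by parts gives $\mathbf E\,\tau(\zeta_j-\zeta_0)\operatorname{sgn}v_i=\eta_{m_i}(1+1_{\{i=j\}})$. □

### B. Convergence and Divergence

*Theorem 2.2:* Assume (M).

1) If every eigenvalue of $D$ has positive real part, then $\theta_n$ and $\bar\theta_n$ converge with probability one (w.p. 1).

2) If some eigenvalue has negative real part, there is an $\epsilon>0$ such that, for every initial value, w.p. 1,
$$
|\theta_n|\ge\exp(\epsilon n^{1-\gamma})\ \text{ for all large }n,\qquad \limsup_n|\bar\theta_n|=\infty.
$$

The pairs $(y_n,\varphi_n)$ are independent and identically distributed (i.i.d.), centered, and have all moments. Part 1) is therefore a case of [17, Theorem 3.2]. Part 2) is proved in the Appendix.

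*Theorem 2.3:* Assume (M). If $K\le2$, then $-D$ is Hurwitz for all signatures and all $\rho$. If $K=3$, $N\ge5$, and $\rho\ge3$, there are linearly independent signatures for which $D$ has a negative eigenvalue.

*Proof:* Let $K\le2$, and let $n_j$ rows have $m_i=j$, for $j=0,1$. A vector supported on class $j$ with zero sum is an eigenvector of $D_0$ with eigenvalue $\eta_j>0$. On vectors that are constant on each class, $D_0$ acts by

$$
\begin{pmatrix}n_1\alpha_1+(n_1+1)\eta_1&n_0\eta_1\\ n_1\eta_0&(n_0+1)\eta_0\end{pmatrix}.
$$

This matrix has positive trace and determinant. If one class is empty, it is replaced by a positive scalar.

For $K=3$, write $d=2n_1+n_2$ with $n_1\ge1$ and $n_2\ge2$. Let all chips of user 1, and chip $0$ of every user, be positive. Of the remaining chips, let $n_1$ be negative for user 2 only, $n_1$ for user 3 only, and $n_2$ for both. These signatures are linearly independent.

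Vectors with value $x_1/(2n_1)$ on the first two groups and $x_2/n_2$ on the third form an invariant plane. The two values of the image are obtained by applying to $(x_1,x_2)'$ the matrix

$$
\begin{pmatrix}\frac{\alpha_1}2+\eta_1\big(1+\frac1{2n_1}\big)&\alpha_1+\eta_1\\[2pt] \alpha_2+\eta_2&2\alpha_2+\eta_2\big(1+\frac1{n_2}\big)\end{pmatrix}.
$$

Its determinant is at most $-\frac14\alpha_1\eta_2+2\alpha_2\eta_1+\frac54\eta_1\eta_2$. For $\rho\ge3$,

$$
\alpha_1>0.98,\qquad \alpha_2\le\tfrac12,\qquad \eta_1=\frac{e^{-\rho}}{2\sqrt{\pi\rho}}<0.01,\qquad \frac{\eta_1}{\eta_2}\le2e^{-\rho}<0.1.
$$

Hence the determinant is negative. □

*Remark 2.4:* The values $N=31$ and SNR $=20$ dB, which appear in the simulations of [17], give $\rho=100/31>3$. Taking $n_1=n_2=10$ yields three signatures with all cross-correlations equal to $-9/31$ for which (1) diverges w.p. 1. A constant step size $a>0$ does not restore stability in the mean, since $I-aD$ then has spectral radius greater than one.

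## III. RANDOM SPREADING

### A. Limit Law of the Number of Unstable Modes

We next show that instability does not require specially chosen signatures.

**(R)** The chips $s_{k,i}$ are independent, equiprobable, and independent of the bits and noise. As $N\to\infty$, $K/N\to\beta\in(0,1)$.

Write $\rho_N$ for the value of $\rho$ in the $N$th system, and suppose that $\rho_N\to\rho_*\in[0,\infty]$. Define

$$
q(\rho)=\frac{\sum_{j\ \mathrm{odd}}e^{-\rho j^2}}{\sum_{j\ \mathrm{even}}e^{-\rho j^2}},
$$

with sums over $\mathbb Z$. Poisson summation shows that $0<q(\rho)<1$, and $q$ extends continuously by $q(0)=1$ and $q(\infty)=0$. Put $q=q(\rho_*)$ and $\nu=\sqrt{\beta(1-\beta)}$.

For $\operatorname{Re}t>-q$, let $z=z(t)$ be the root in the open unit disc of

$$
\frac z{1+z^2}=\frac{\nu(1-q)}{1+q+2t}. \tag{4}
$$

The right side has modulus less than $\nu\le1/2$. Hence this root is unique, analytic in $t$, and different from $\beta/\nu$. With independent real standard normal variables $\xi_j$, define

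$$
F(t)=1-\frac t{1+t}\,\frac{1-\beta+\nu z}{\beta-\nu z}\Big(\beta+\frac{1-\beta}2z^2\Big)+\sum_{j=1}^\infty\xi_jz^j. \tag{5}
$$

Let $U_N$ count the eigenvalues of $D$ with negative real part, and let $U$ count the zeros of $F$ in $\operatorname{Re}t>0$, both with multiplicity.

*Theorem 3.1:* Assume (M), (R), and $\rho_N\to\rho_*$.

1) If $\rho_*<\infty$, then $U$ is finite w.p. 1 and $U_N$ converges in distribution to $U$. With probability tending to one, $D$ has no eigenvalue on the imaginary axis.

2) If $\rho_*=0$, then $U=0$. If $0<\rho_*<\infty$, then, with $z_0=z(0)$,
$$
0<\lim_{N\to\infty}P(\det D<0)=\Phi\Big(-\frac{\sqrt{1-z_0^2}}{z_0}\Big)\le P(U\ge1)<1. \tag{6}
$$

3) If $\rho_*=\infty$, then $\liminf_NP(U_N\ge1)>0$. If also $\beta=1/2$, then $U_N\to\infty$ in probability.

Combining Theorems 2.2 and 3.1, and passing to subsequences when $\rho_N$ has no limit, gives the following.

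*Corollary 3.2:* Assume (M) and (R), and let $\mathcal P_N$ be the probability that $\bar\theta_n$ converges as $n\to\infty$. Then

$$
\mathcal P_N\to1\quad\text{if and only if}\quad A^2/\sigma^2=o(N).
$$

If $\rho_N\to\rho_*<\infty$, then $\mathcal P_N\to P(U=0)$. If $\beta=1/2$ and $\rho_N\to\infty$, then $\mathcal P_N\to0$.

At half load, the lower bound (6) on the limiting probability of divergence is $\Phi\big(-2q^{1/4}/(1-\sqrt q)\big)$. Some values follow.

| $\rho_*$ | $2$ | $100/31$ | $5$ | $10$ |
|---|---|---|---|---|
| Lower bound | 0.001 | 0.070 | 0.220 | 0.422 |

### B. Reduction to a Scalar Function

The three lemmas of this subsection are proved in the Appendix. The first isolates the parity effect. Put

$$
q_N=q(\rho_N),\qquad \omega=2\tau^2\sqrt{\rho_N/\pi}\sum_{j\ \mathrm{even}}e^{-\rho_Nj^2}.
$$

Comparison of the sum with an integral gives $0<\omega\le\tau^2+\tau$.

*Lemma 3.3:* The following hold uniformly for $K/4\le m\le K$. If $\tau^2\le\log K$, then, up to factors $1+O(\log K/K)$,

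$$
\alpha_m=\sqrt{\frac2{\pi m}},\qquad \frac{\eta_m}{\alpha_m}=\begin{cases}\omega,&m\text{ even},\\ \omega q_N,&m\text{ odd}.\end{cases}
$$

If $\tau^2>\log K$, then $\eta_m/\alpha_m=\tau^2(1+O(1/K))$.

We use two standard results. First, for an $n\times K$ matrix $Y$ of independent signs with $K/n\to y\in(0,1)$, the extreme eigenvalues of $Y'Y/n$ tend to $(1\pm\sqrt y)^2$ in probability [1]. Second, for a vector $x$ of independent signs and a fixed matrix $M$, the Hanson–Wright inequality [12] implies

$$
P\big(|x'Mx-\operatorname{tr}M|>v\|M\|_F\big)\le Ce^{-v/C},\qquad v>0. \tag{7}
$$

Both results remain true when the first entry of each row, or of $x$, is fixed at $1$, because a row may be multiplied by an independent sign. Conditioning on the product of the entries of $x$ at most doubles the bound (7).

Let $x_i'$ be the rows of $X$. For a suitable $C$, the events

$$
\begin{aligned}
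\mathcal E_1&=\{\|X\|^2\le Cd,\ \ X'X-x_ix_i'\ge(d/C)I\text{ for all }i\},\\
\mathcal E_2&=\{\max_i|(Xu)_i|\le3\sqrt{K\log K}\}
\end{aligned}
$$

have probability tending to one. For $\mathcal E_1$, divide the rows into a fixed, sufficiently large number of nearly equal groups and apply [1] with each group deleted. For $\mathcal E_2$, use Hoeffding's inequality.

For the rest of this subsection, assume $\tau^2\le\log K$. Define

$$
\lambda_i=\frac{\eta_{m_i}}{\omega\alpha_{m_i}},\qquad \kappa_i=\frac{\sqrt{4/(\pi K)}}{\alpha_{m_i}},\qquad \chi_i=(-1)^{m_i}.
$$

Let $\lambda_i^0=1$ if $\chi_i=1$, and $\lambda_i^0=q_N$ otherwise. On $\mathcal E_2$, Lemma 3.3 gives

$$
\lambda_i=\lambda_i^0+O\Big(\frac{\log K}K\Big),\qquad \kappa_i=1-\frac{(Xu)_i}{2K}+O\Big(\frac{\log K}K\Big). \tag{8}
$$

The key observation is that $\chi_i=\varsigma\prod_kX_{ik}$, where $\varsigma=\prod_ku_k$. Thus $\lambda^0$ depends on $u$ through a single bit. The remaining randomness of $u$ will produce the Gaussian series.

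By (3), $D_0$ is a positive multiple of

$$
\widehat D=\operatorname{diag}(\kappa)^{-1}\big[\omega^{-1}BB'+\operatorname{diag}(\lambda)+\lambda\mathbf 1'\big].
$$

Set

$$
W=\operatorname{diag}(\lambda+t\kappa)^{-1},\qquad G(t)=\omega^{-1}BB'+W^{-1},\qquad h_N(t)=1+\lambda'G(t)^{-1}\mathbf 1.
$$

For $\operatorname{Re}t\ge0$, the symmetric matrix $G(t)$ has positive-definite real part, and

$$
\det(\widehat D+tI)=h_N(t)\det G(t)\Big/\prod_i\kappa_i. \tag{9}
$$

So $U_N$ is the number of zeros of $h_N$ in $\operatorname{Re}t>0$, and $\det D$ has the sign of $h_N(0)$.

Let $\Pi=I-e_1e_1'$ and $W_0=\operatorname{diag}(\lambda^0+t\mathbf 1)^{-1}$, and define

$$
\begin{gathered}
Q=X'WX+4\omega\Pi,\qquad Q_0=X'W_0X+4\omega\Pi,\\
g=Q_0^{-1}X'W_0\lambda^0,\qquad \psi=\lambda^0-Xg,\qquad M=\frac t{2K}Q_0^{-1}X'W_0^2\operatorname{diag}(\psi)X.
\end{gathered}
$$

The functions $g$ and $M$ of $t$ are determined by $(X,\varsigma)$. If $q>0$, let $\mathcal T=\{\operatorname{Re}t\ge-q/2,\ |t|\le5d\}$. If $q=0$, let $\mathcal T$ be any fixed compact subset of $(0,\infty)$.

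*Lemma 3.4:* For large $N$, the following hold uniformly in $t\in\mathcal T$. On $\mathcal E_1$, $g$ and $M$ are analytic, $|g|\le C$, and $\|M\|_F\le CK^{-1/2}$. On $\mathcal E_1\cap\mathcal E_2$,

$$
h_N(t)=1+\frac{u'g+u'Mu+O(K^{-1/2}\log K)}{u'Q^{-1}u},\qquad |u'Q^{-1}u|\ge\frac{|1+t|^{3/4}}C. \tag{10}
$$

*Lemma 3.5:* The finite-dimensional distributions of $\{h_N(t):t>0\}$ converge to those of $\{F(t)/\beta:t>0\}$.

### C. Proof of Theorem 3.1

First consider the indices $N$ with $\tau^2>\log K$. There can be infinitely many only if $\rho_*=0$. On $\mathcal E_2$, Lemma 3.3 gives

$$
D_0=\operatorname{diag}(\alpha_{m_i})\big[BB'+\tau^2\operatorname{diag}(l)(I+\mathbf 1\mathbf 1')\big],\qquad l_i=1+O(1/K).
$$

For real $x\ne0$ and large $N$,

$$
x'\operatorname{diag}(l)x+(x'l)(x'\mathbf 1)\ge\big(\min_il_i-\tfrac14|l-\mathbf 1|^2\big)|x|^2>0.
$$

Thus $D_0$ is a positive diagonal matrix times a matrix with positive-definite symmetric part, and $-D$ is Hurwitz. This agrees with the theorem: when $\rho_*=0$, we have $z=0$ and $F(t)=(1+\beta t)/(1+t)$, so $U=0$. From now on, assume $\tau^2\le\log K$.

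*1)* Here $q>0$. For $\operatorname{Re}t\ge0$, the numerical range of $G(t)$ gives $\|G(t)^{-1}\|\le2/|t|$ on $\mathcal E_2$. Hence $|h_N(t)-1|\le4d/|t|$, and there are no zeros in this half-plane with $|t|>4d$.

Put $\Xi(t)=u'g+u'Mu=u'(ge_1'+M)u$. By (7) and Lemma 3.4,

$$
\mathbf E\big[|\Xi(t)|^4\mid X,\varsigma\big]\le C\quad\text{on }\mathcal E_1,\qquad t\in\mathcal T.
$$

Cover $\{\operatorname{Re}t\ge-q/4,\ |t|\le4d\}$ by discs of radius $q/8$ whose centers $t_j$ lie in this set and are at least $q/8$ apart. The doubled discs lie in $\mathcal T$. By the submean inequality for $|\Xi|^4$, its supremum over each disc has conditional expectation at most $C$.

Together with (10), this has two consequences on $\mathcal E_1\cap\mathcal E_2$. First, by Montel's theorem, $\{h_N\}$ is tight for locally uniform convergence on $\operatorname{Re}t>-q/4$. Second, for $L\ge2$, the probability of a zero with $\operatorname{Re}t\ge0$ and $|t|\ge L$ is at most

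$$
C\sum_{|t_j|\ge L-1}|t_j|^{-3}\le C/L. \tag{11}
$$

An analytic function is determined by its values at the positive rationals. Lemma 3.5 therefore shows that $h_N$ converges in distribution to $F/\beta$, locally uniformly on $\operatorname{Re}t>-q/4$.

Since $F(t)\to\beta$ as $|t|\to\infty$, the function $F$ has finitely many zeros in $\operatorname{Re}t\ge0$. W.p. 1, none is on the imaginary axis. This is clear if $q=1$. If $q<1$, then $F(0)$ is a nondegenerate normal variable. At $t=iv$ with $v\ne0$, the number $z$ is not real, so $z$ and $z^2$ are linearly independent over $\mathbb R$. Given $\xi_3,\xi_4,\dots$, a zero at some such point forces $(\xi_1,\xi_2)$ onto a smooth curve parametrized by $v$, which has measure zero.

Skorokhod's representation, Hurwitz's theorem on zeros, (9), and (11) now prove part 1).

*2)* The case $\rho_*=0$ was treated above. Otherwise, $F(0)$ is normal with mean $1$ and variance $z_0^2/(1-z_0^2)$, which gives the limit in (6). If $F(0)<0$, then $F$ has a positive zero.

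It remains to show that $P(U=0)>0$. By (4), $|z(t)|\le z_0<\beta/\nu$ for $\operatorname{Re}t\ge0$, and

$$
\frac{(1-q)t}{1+t}\,\frac{1-\beta+\nu z}{\beta-\nu z}=\frac{1-\beta-\nu z}{\beta+\nu z}-q\,\frac{1-\beta+\nu z}{\beta-\nu z}.
$$

Thus $\mathbf EF$ is a real power series in $z$ with constant term $\beta$ and radius of convergence greater than $z_0$. For large $J$, the terms of $F$ of degree above $J$ sum to less than $\beta/3$ in modulus on $|z|\le z_0$, with positive probability. Independently, the same holds with positive probability for the terms of degrees $1,\dots,J$. On the intersection of these events, $U=0$.

*3)* The variable $F(1)$ is negative with positive probability, and $h_N(t)\to1$ as $t\to\infty$. Lemma 3.5 gives the first assertion.

If $\beta=1/2$ and $q=0$, then $t=(1-z)^2/(4z)$ and

$$
F(t)=1-\frac{(1-z)(2+z^2)}{4(1+z)}+\sum_{j\ge1}\xi_jz^j,\qquad 0<z<1.
$$

Along $z=1-1/k$, the mean is bounded and the variance tends to infinity. The events $\{\liminf F=-\infty\}$ and $\{\limsup F=\infty\}$ along this sequence thus have probability at least $1/2$. They are tail events, so both have probability one.

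Given $J$ and $\epsilon>0$, there is consequently a finite set of positive $t$ on which $F$ has at least $J$ strict sign changes with probability at least $1-\epsilon$. By Lemma 3.5, $\liminf_NP(U_N\ge J)\ge1-\epsilon$. □

## IV. A STABLE SIGN-REGRESSOR DETECTOR

It is observed in [17, Section IV-B] that taking signs after projecting $r_n$ orthogonally to $s_1$ violates the constraint $c's_1=1$. Reversing these two operations gives

$$
c_{n+1}=c_n-a_n(c_n'r_n)(I-s_1s_1')\,\mathrm{Sgn}(r_n),\qquad c_1=s_1. \tag{12}
$$

This is Frost's constrained algorithm [5] with the clipped data of [9], and it preserves the constraint. Because $s_1$ is binary, the update needs a number of multiplications independent of $N$ once $c_n'r_n$ is available. It is stable because the raw chips, unlike their differences, all have the same distribution.

*Theorem 4.1:* Assume (M), but allow arbitrary positive amplitudes $A_k$. For all binary signatures,

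$$
\Gamma:=\mathbf E\,\mathrm{Sgn}(r_1)r_1'=\sum_{k=1}^K\widetilde P_ks_ks_k'+\widetilde\sigma^2I
$$

for some $\widetilde P_k>0$ and $\widetilde\sigma^2>0$. The iterates (12) and their averages converge w.p. 1 to $\widetilde c=\Gamma^{-1}s_1/(s_1'\Gamma^{-1}s_1)$.

*Proof:* Let $T=N^{-1/2}\sum_kA_kb_k+\sigma\zeta$, with $\zeta$ standard normal. Let $p_T$ be its density, and let $T_k$ be the same sum without the term of user $k$. Each chip has the law of $T$. The calculation in Lemma 2.1 gives the formula for $\Gamma$, with

$$
\widetilde P_k=\sqrt NA_k\,P\big(|T_k|<A_k/\sqrt N\big),\qquad \widetilde\sigma^2=2\sigma^2p_T(0).
$$

The vector $v_n=c_n-\widetilde c$ is orthogonal to $s_1$, whereas $\Gamma\widetilde c$ is parallel to $s_1$. Hence

$$
\mathbf E\big[|v_{n+1}|^2\mid r_1,\dots,r_{n-1}\big]\le(1-2\widetilde\sigma^2a_n+Ca_n^2)|v_n|^2+Ca_n^2.
$$

By the almost-supermartingale theorem [11], $|v_n|$ converges and $\sum a_n|v_n|^2<\infty$ w.p. 1. Thus $v_n\to0$. □

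The limit $\widetilde c$ is the minimum-output-energy detector for the modified powers $\widetilde P_k$ and noise variance $\widetilde\sigma^2$. In general it differs from the detector for the true powers.

## V. FURTHER REMARKS

Our results are consistent with the theorems of [17] that assume the Hurwitz condition. They show that this condition cannot be dropped in the CDMA application. Under (M) and (R), it holds with probability tending to one exactly when the interferers' SNR is $o(N)$, which includes every fixed SNR.

The large-system theorem relies on equal interferer powers, since these create the lattice behind the parity effect. We make no large-system claim for general power profiles or for narrow-band interference. The negative eigenvalue in Theorem 2.3 does persist, as an eigenvalue with negative real part, under small changes of the amplitudes, because $D$ depends continuously on them. It would be useful to know how much power-control error removes the instability in a large system.

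## APPENDIX

### A. Proof of Theorem 2.2, Part 2)

Nonconvergence to unstable points is classical; see [10]. Here the model permits a direct proof of divergence.

Let $D_n=\mathrm{Sgn}(\varphi_n)\varphi_n'$ and $\Psi(n|j)=(I-a_nD_n)\cdots(I-a_{j+1}D_{j+1})$. We begin with the usual comparison with the mean flow [7]. The series $\sum a_n(D_n-D)$ and $\sum a_n(\|D_n\|-\mathbf E\|D_n\|)$ converge w.p. 1. By the second, $\Psi(\cdot|j)$ and its total variation are bounded on windows with $a_{j+1}+\dots+a_n\le2$. By the first, summation by parts and Gronwall's inequality give

$$
\big\|\Psi(n|j)-e^{-(a_{j+1}+\dots+a_n)D}\big\|\to0\quad\text{as }j\to\infty, \tag{13}
$$

uniformly over such windows, w.p. 1.

Write $v=v^-+v^+$ according to the spectral subspaces of $D$ with negative and nonnegative real parts. There are norms on these subspaces and a number $\Lambda>1$ such that

$$
|e^{-D}v^-|\ge\Lambda^2|v^-|,\qquad |e^{-D}v^+|\le\Lambda|v^+|.
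$$

Choose $v_0\in\{\pm1\}^d$ with $v_0^-\ne0$, and a cone $\{|v^+|\le L|v^-|\}$, $L>0$, containing it. Every matrix sufficiently close to $e^{-D}$ preserves this cone and multiplies $|v^-|$ on it by at least $\Lambda$.

Since $\varphi_n$ has a positive density, $\mathrm{Sgn}(\varphi_j)=v_0$ infinitely often. Take a sufficiently large such $j$, and apply (13) on consecutive windows whose step sums first reach $1$. For a nonrandom $\epsilon>0$, we obtain

$$
|\Psi(n|j)v_0|\ge\exp(2\epsilon n^{1-\gamma})\quad\text{for all large }n.
$$

Now write $r_n=\hat r_n+\sigma\zeta_ns_1$, where $\zeta_n=s_1'\varpi_n$. The $\zeta_n$ are i.i.d. standard normal and independent of $\{\hat r_n\}$. The regressor $\varphi_n$ depends only on $\hat r_n$, and $y_n$ is a function of $\hat r_n$ minus $\sigma\zeta_n$.

Condition on $\{\hat r_n\}$, which determines $j$ and all the matrices $\Psi$. Then $\theta_{n+1}$ equals $-\sigma a_j\zeta_j\Psi(n|j)v_0$ plus a vector independent of $\zeta_j$. The conditional probability that $|\theta_{n+1}|\le n^{-2}|\Psi(n|j)v_0|$ is therefore at most $C/(a_jn^2)$. The Borel–Cantelli lemma gives the growth bound. Finally, $\theta_n=n\bar\theta_n-(n-1)\bar\theta_{n-1}$ shows that $\{\bar\theta_n\}$ is unbounded. □

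### B. Proof of Lemma 3.3

Let $S_m$ be a sum of $m$ independent signs. By Stirling's formula, uniformly over all integers $j\equiv m\pmod2$,

$$
P(S_m=j)=\sqrt{2/(\pi m)}\,\big[1+O((1+j^2)/m)\big].
$$

With $\zeta$ standard normal,

$$
\alpha_m=\sum_jP(S_{m-1}=j)\,P(|j+\sqrt2\tau\zeta|<1),\qquad p_m(0)=\sum_jP(S_m=j)\sqrt{\rho_N/\pi}\,e^{-\rho_Nj^2}.
$$

The intervals $(j-1,j+1)$ with $j$ of a fixed parity tile the line, so the weights $P(|j+\sqrt2\tau\zeta|<1)$ in the first sum add to one. In both sums, the weighted average of $j^2$ over the relevant parity class is $O(1+\tau^2)$. This proves the first assertion.

For $\tau^2>\log K$, use Fourier inversion:

$$
\frac{\eta_m}{\tau^2}=\frac1\pi\int\cos^mx\;e^{-\tau^2x^2}dx,\qquad \alpha_m=\frac1\pi\int\frac{\sin x}x\cos^{m-1}x\;e^{-\tau^2x^2}dx.
$$

The range $|x|>\pi/2$ contributes $O(e^{-2\tau^2})=O((m+\tau^2)^{-3/2})$. On $|x|\le\pi/2$, we have $0\le\cos x\le e^{-x^2/2}$ and $|\cos x-(\sin x)/x|\le x^2$. So the two integrals differ by $O((m+\tau^2)^{-3/2})$, while each is at least $(m+\tau^2)^{-1/2}/C$. □

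### C. Proof of Lemma 3.4

The diagonal entries of $(1+t)W_0$ are $1$ or $1+(1-q_N)/(q_N+t)$. On $\mathcal T$ they are bounded and have real part at least $1$. By (8), on $\mathcal E_2$,

$$
W-W_0=\frac t{2K}W_0^2\operatorname{diag}(Xu)+O\Big(\frac{\log K}{K|1+t|}\Big) \tag{14}
$$

in operator norm. Hence $(1+t)Q_0$ on $\mathcal E_1$, and $(1+t)Q$ on $\mathcal E_1\cap\mathcal E_2$, have Hermitian part at least $(d/C)I$ and norm at most $C(d+\omega|1+t|)$. It follows that

$$
\|Q_0^{-1}\|,\ \|Q^{-1}\|\le\frac{C|1+t|}d,\qquad \|Q^{-1}-Q_0^{-1}\|\le\frac{C|1+t|}d\sqrt{\frac{\log K}K}. \tag{15}
$$

This gives analyticity, $|g|\le C$, $|\psi|\le C\sqrt d$, and $\|M\|_F\le C|\psi|/K\le CK^{-1/2}$.

If a matrix $T$ has Hermitian part at least $\epsilon I$, then $\operatorname{Re}u'T^{-1}u\ge\epsilon|u|^2/\|T\|^2$ for real $u$. Taking $T=(1+t)Q$ gives

$$
|u'Q^{-1}u|\ge\frac{|1+t|}{C(1+\omega|1+t|/d)^2}\ge\frac{|1+t|^{3/4}}C.
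$$

The last step uses $\omega\le C\log K$, separately for $|t|\le\sqrt d$ and $\sqrt d<|t|\le5d$.

Let $v=Q^{-1}u/(u'Q^{-1}u)$. Since $2B'=(I-ue_1')X'$ and $(I-ue_1')u=0$,

$$
2B'WXv=(I-ue_1')(Qv-4\omega\Pi v)=-4\omega\Pi v.
$$

Using $B\Pi=B$, we get $G(t)WXv=-2Bv+Xv=\mathbf 1$. Therefore

$$
h_N(t)=1+\frac{u'Q^{-1}X'W\lambda}{u'Q^{-1}u}.
$$

Finally, we have the identity

$$
Q^{-1}X'W\lambda-g=Q^{-1}X'W(\lambda-\lambda^0)+Q^{-1}X'(W-W_0)\psi.
$$

By (8), (14), and (15), its right side is $Mu+O(\log K/K)$ in Euclidean norm. Multiplying by $u'$ proves (10). □

### D. Proof of Lemma 3.5

Fix $t,\tilde t>0$, and mark quantities evaluated at $\tilde t$ by a tilde. Unless stated otherwise, limits are in probability. Deleting $4\omega\Pi$ from $Q_0$ changes its inverse by $O(\log K/K^2)$. This changes $u'g$, $u'Mu$, and $u'Q_0^{-1}u$ by $o(1)$, so we may take $Q_0=X'W_0X$.

Let $\delta>0$ be the unique solution of

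$$
\frac12\Big(\frac\delta{1+t+\delta}+\frac\delta{q+t+\delta}\Big)=\beta. \tag{16}
$$

Write the two fractions as $\beta-\Delta$ and $\beta+\Delta$, so that $0\le\Delta<\min(\beta,1-\beta)\le\nu$. Eliminating $\delta$ gives $\Delta/(\nu^2+\Delta^2)=(1-q)/(1+q+2t)$. Thus $\Delta=\nu z$. With $\mu_i=\lambda_i^0+t$,

$$
\ell_i:=\frac\delta{\mu_i+\delta}=\beta-\chi_i\nu z+o(1),\qquad \frac1\delta=\frac1{1+t}\,\frac{1-\beta+\nu z}{\beta-\nu z}. \tag{17}
$$

Split $X=[X_0,Z]$, where $X_0$ consists of the first one or two columns, chosen so that $Z$ has an even number of columns. Given $\varsigma$, the pairs $(X_{i2},\chi_i)$ are i.i.d. and uniform on $\{\pm1\}^2$.

*1) Diagonal estimates.* Let $Y$ be either $X$ or $Z$, with rows $Y_i'$. Put $R=(Y'W_0Y)^{-1}$, and let $R_i$ be the same inverse with row $i$ deleted. Given $\varsigma$, the matrices $R_i$ and $\tilde R_i$ are independent of $Y_i$. On $\mathcal E_1$, all these inverses have norm $O(1/d)$, and $R_i-R$ has rank one. By (7), uniformly in $i$,

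$$
Y_i'R_iY_i=\operatorname{tr}R+o(1),\qquad d\,Y_i'R_i\tilde R_iY_i=d\operatorname{tr}(R\tilde R)+o(1).
$$

The Sherman–Morrison formula gives $RY_i=\mu_iR_iY_i/(\mu_i+Y_i'R_iY_i)$. The sum $\sum_iY_i'RY_i/\mu_i$ equals the number of columns of $Y$. Hence $\operatorname{tr}R$ satisfies (16) up to $o(1)$, and, uniformly in $i$,

$$
\operatorname{tr}R\to\delta,\qquad Y_i'RY_i=\mu_i\ell_i+o(1). \tag{18}
$$

The same formula gives $d\,Y_i'R\tilde RY_i=(1-\ell_i)(1-\tilde\ell_i)\,d\operatorname{tr}(R\tilde R)+o(1)$. To evaluate the trace, use

$$
\sum_i\frac{Y_i'R\tilde RY_i}{\mu_i}=\operatorname{tr}\tilde R,\qquad \frac{1-\ell_i}{\mu_i}=\frac{\ell_i}\delta,\qquad \frac1d\sum_i\ell_i(1-\tilde\ell_i)\to\nu^2(1-z\tilde z).
$$

We obtain, uniformly in $i$,

$$
d\,Y_i'R\tilde RY_i=(1-\ell_i)(1-\tilde\ell_i)\frac{\delta\tilde\delta}{\nu^2(1-z\tilde z)}+o(1). \tag{19}
$$

*2) The vector $g$.* Now take $Y=Z$, and set

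$$
H=W_0-W_0ZRZ'W_0,\qquad H^{(2)}=d\,W_0ZR\tilde RZ'\tilde W_0.
$$

Both have norm $O(1)$ with probability tending to one. Multiply the rows of $Z$ by new independent signs $\varepsilon_i$. This preserves the law of $X$. Because $Z$ has an even number of columns, it leaves $\chi$, $X_0$, $R$, and $\tilde R$ unchanged. It multiplies the $(i,j)$ entries of $H$ and $H^{(2)}$ by $\varepsilon_i\varepsilon_j$.

Consequently, for vectors $v,w$ with bounded entries determined by $(X_0,\chi)$,

$$
\frac1dv'Hw=\frac1d\sum_iv_iw_iH_{ii}+o(1), \tag{20}
$$

and likewise for $H^{(2)}$. Indeed, with respect to the new signs, the off-diagonal part is centered and has variance at most $C\|H\|_F^2/d^2=O(1/d)$.

The vector $g+te_1=Q_0^{-1}X'W_0\mu$ is the weighted least-squares coefficient of $\mu$ on $X$. Its two blocks and its residual satisfy

$$
g_0=(X_0'HX_0)^{-1}X_0'H\mu,\qquad g_Z=RZ'W_0(\mu-X_0g_0),\qquad W_0\psi=H(\mu-X_0g_0).
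$$

By (18), $H_{ii}=1/(\mu_i+\delta)+o(1)$. Thus (20) gives $X_0'HX_0/d\to(\beta/\delta)I$ and $X_0'H\mu/d\to(1-\beta)e_1$. Hence

$$
g_0-g_*e_1\to0,\qquad g_*=(1-\beta)\delta/\beta.
$$

Put $f=\mu-g_*\mathbf 1$. Then $|g_Z-RZ'W_0f|\to0$, and

$$
\frac{f_i}{\mu_i+\delta}=1-\frac{\ell_i}\beta=\frac{\chi_i\nu z}\beta+o(1). \tag{21}
$$

Applying (20) to $H^{(2)}$, and using (19) and (21), gives

$$
g_Z'\tilde g_Z\to\frac{\delta\tilde\delta}{\beta^2}\,\frac{z\tilde z}{1-z\tilde z}. \tag{22}
$$

Each coordinate of $RZ'W_0f$ is a linear form in the signs $\varepsilon_i$ with variance $O(1/d)$. Hoeffding's inequality therefore gives $\max_{k\ge2}|g_k|\to0$. The first coordinate of $g$ tends to $g_*-t$.

*3) The quadratic term.* By (18) with $Y=X$, and then by (20), (21), and (17),

$$
\operatorname{tr}M=\frac t{2K}\ell'W_0\psi+o(1)=\frac t{2K}\ell'Hf+o(1)\to-\frac{t(1-\beta)z^2}{2\beta}.
$$

*4) Conclusion.* Condition on $(X,\varsigma)$. By (7), (15), and (18),

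$$
u'Mu-\operatorname{tr}M\to0,\qquad u'Q^{-1}u\to\delta.
$$

The signs $u_2,\dots,u_{K-1}$ remain independent, and the coefficient of $u_K$ in $u'g$ tends to zero. By Lindeberg's theorem and (22), the sums $\sum_{k\ge2}u_kg_k$ converge in distribution, jointly at any finite set of values of $t$, to $(\delta/\beta)\sum_{j\ge1}\xi_jz^j$. Substituting in (10), the joint limit of $h_N(t)$ is

$$
1+\frac1\delta\Big[\frac{(1-\beta)\delta}\beta-t-\frac{t(1-\beta)z^2}{2\beta}\Big]+\frac1\beta\sum_{j\ge1}\xi_jz^j.
$$

By (17), this equals $F(t)/\beta$. □
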